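# Strong convergence of the proximal method for $l_0$-regularization under Łojasiewicz inequalities on thin families of slices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the proximal method for minimizing $F+\alpha\|\cdot\|_0$ in a separable Hilbert space. The functional $F$ is bounded from below, is coercive on finite-dimensional coordinate subspaces, and has a locally Lipschitz gradient. The step sizes stay in a compact subset of $(0,\infty)$ and give sufficient decrease. We prove that the whole sequence converges strongly to a stationary point if a Łojasiewicz inequality holds merely on sufficiently many spheres or hyperplanes near one cluster point. For the exponent $\theta\in[1/2,1)$, it is enough that their parameters locally have Hausdorff dimension greater than $2-1/\theta$. This condition is strictly weaker than the Kurdyka–Łojasiewicz property. We then show that, for $F$ of class $C^{r+1}$ and a final support of size $n\ge2$, the linear perturbations on that support for which convergence can fail form a set of Hausdorff dimension at most $n-2+1/r$. Examples show that both bounds are sharp.

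**Keywords** Proximal method · $l_0$-regularization · Nonlinear inverse problems · Łojasiewicz inequality · Hausdorff dimension

## 1 Introduction

Throughout, $H$ is a real separable Hilbert space with a fixed orthonormal basis $\{\varphi_i\}_{i\in\Lambda}$, and $u_i=\langle u,\varphi_i\rangle$. For a finite set $S\subset\Lambda$, we write $H_S$ for the span of $\{\varphi_i\}_{i\in S}$ and $\Pi_S$ for the orthogonal projection onto it. The $p$-dimensional Hausdorff measure is denoted by $\mathcal H^p$. Our subject is the problem

$$\min_{u\in H}\ \Theta(u):=F(u)+\alpha\Phi(u),\qquad \Phi(u):=\|u\|_0=\#\{i:u_i\ne0\},\tag{1}$$

where $\alpha>0$ and $F:H\to\mathbb R$ is Fréchet differentiable. In the regularization of a nonlinear equation $K(u)=y$ with noisy data $y^\delta$, a typical choice is $F(u)=\frac12\|K(u)-y^\delta\|^2$.

The proximal method for (1) alternates a gradient step of size $1/s^k$ with hard thresholding. Muoi and Hiep [17, Theorem 4.1] analyzed it for $F$ coercive and bounded from below, with an $L$-Lipschitz gradient and $s^k\in[L+\epsilon,\bar s]$. Their theorem states that some subsequence converges weakly to a stationary point.

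More is known in several settings. In finite dimensions, Blumensath and Davies [3] proved convergence for linear $K$, and Lu [16] for convex $F$. Bredies, Lorenz and Reiterer [4] used the jump of the thresholding function to obtain strongly convergent subsequences in Hilbert spaces.

For nonconvex $F$, convergence of the whole sequence is usually derived from the Kurdyka–Łojasiewicz (KL) inequality [1, 14, 15]. The basic result is due to Attouch, Bolte and Svaiter [2]. It has been extended to Hilbert spaces [11] and to locally Lipschitz gradients [13], and it is combined with support identification in the recent paper [5]. All these results require the inequality throughout a neighborhood of a cluster point, at the points above the limit value.

Two classical criteria do not assume this inequality. One is that a cluster point is isolated [18]. The other, for autonomous dynamical systems, is that the linearization has at most one neutral direction; see Hale and Raugel [12] and also [6, 7]. By Sard's theorem, the critical points of a $C^2$ function are nondegenerate after almost every linear perturbation; see [8] for the role of such perturbations in proximal methods. Some additional hypothesis is unavoidable, since smooth functions can have nonconvergent descent trajectories [1, 19].

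We show that the KL inequality is needed only on a thin family of slices $\{\psi=c\}$, where $\psi$ is, for example, a coordinate or the distance to a cluster point. A nonconvergent sequence crosses a whole interval of slices infinitely often, whereas the steps that cross good slices have summable length. The argument combines the usual KL estimate with a crossing count in the spirit of Banach's indicatrix and Doob's upcrossings.

Under Assumption 1 and the step size condition (3) below, both weaker than the hypotheses of [17], we obtain the following results.

- The whole sequence converges strongly if the KL inequality holds on a set of slices of locally positive measure. For the Łojasiewicz exponent $\theta\in[1/2,1)$, Hausdorff dimension greater than $2-1/\theta$ suffices (Theorem 4.1). This criterion contains the KL, isolation and one-dimensional kernel criteria, and it applies where all three fail.
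- If $F$ is of class $C^{r+1}$, the linear perturbations on a final support of size $n\ge2$ that permit nonconvergence form an $\mathcal H^{n-2+1/r}$-null set. For $r=1$, a locally Lipschitz gradient suffices (Theorem 6.1).
- Neither $2-1/\theta$ nor $n-2+1/r$ can be lowered, even under the hypotheses of [17] (Theorem 7.1).

To our knowledge, the slice criterion and these two sharp exponents are new.

Section 2 describes the method, and Section 3 introduces inequalities along slices. The convergence theorem is proved in Section 4, and Section 5 gives conditions under which it applies. Linear perturbations and inverse problems are treated in Section 6. Section 7 contains the examples of sharpness.

## 2 Quadratic approximation and step size condition

For $s>0$ let

$$\Theta_s(v,u):=F(u)+\langle\nabla F(u),v-u\rangle+\frac s2\|v-u\|^2+\alpha\Phi(v).$$

Put $P_\lambda(x)=\{0\}$ if $|x|<\sqrt\lambda$, $P_\lambda(x)=\{0,x\}$ if $|x|=\sqrt\lambda$, and $P_\lambda(x)=\{x\}$ otherwise. Let $\mathbb P_\lambda$ apply $P_\lambda$ to each coordinate. The minimizers of $\Theta_s(\cdot,u)$ are exactly the elements of $\mathbb P_{2\alpha/s}(u-\nabla F(u)/s)$ [17, Theorem 2.1]. The proximal method is

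$$u^{k+1}\in\mathbb P_{2\alpha/s^k}\Big(u^k-\frac1{s^k}\nabla F(u^k)\Big).\tag{2}$$

Since $u^1$ always has finite support, we may assume $\Phi(u^0)<\infty$. A point $u$ is called *$s$-stationary* if $u\in\mathbb P_{2\alpha/s}(u-\nabla F(u)/s)$.

**Assumption 1**

a) $F$ is bounded from below, and its restriction to $H_S$ is coercive for every finite $S$.

b) $F$ is Fréchet differentiable and $\nabla F$ is locally Lipschitz.

Condition a) is weaker than coercivity on $H$. It holds for $F(u)=\frac12\|Ku-y^\delta\|^2$ with $K$ linear, injective and compact, although this functional is not coercive when $H$ is infinite-dimensional.

**Definition 2.1** A sequence generated by (2) is *admissible* if there are $\epsilon>0$ and $0<\underline s\le\bar s$ such that, for all $k$,

$$s^k\in[\underline s,\bar s],\qquad \Theta(u^{k+1})\le\Theta(u^k)-\frac\epsilon2\|u^{k+1}-u^k\|^2.\tag{3}$$

**Lemma 2.1** *If $\nabla F$ is $L$-Lipschitz and $s^k\in[L+\epsilon,\bar s]$, then every sequence generated by (2) is admissible.*

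*Proof* The descent lemma gives

$$\Theta(u^{k+1})\le\Theta_{s^k}(u^{k+1},u^k)-\frac{s^k-L}2\|u^{k+1}-u^k\|^2.$$

By minimality, $\Theta_{s^k}(u^{k+1},u^k)\le\Theta_{s^k}(u^k,u^k)=\Theta(u^k)$. □

If $L$ exists but is unknown, one can start from a fixed trial value and double $s^k$ until the decrease in (3) holds. By the same estimate, the resulting sequence is admissible.

## 3 Łojasiewicz inequalities along slices

In this section $f$ is a function with locally Lipschitz gradient on a finite-dimensional space $H_S$. A *desingularizing function* is a continuous concave function $\chi:[0,\infty)\to[0,\infty)$ with $\chi(0)=0$ that has a continuous positive derivative on $(0,\infty)$.

**Definition 3.1** Let $q\in M\subset H_S$. We say that $f$ satisfies the *$\chi$-inequality along $M$ at $q$* if there are $C>0$ and an open neighborhood $V$ of $q$ such that

$$C\,\chi'\big(f(w)-f(q)\big)\,\|\nabla f(w)\|\ge1\quad\text{for all }w\in M\cap V\text{ with }f(w)>f(q).\tag{4}$$

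For $\chi(t)=t^{1-\theta}$ we speak of the *$\theta$-inequality*. Up to the constant, it reads $(f(w)-f(q))^\theta\le C\|\nabla f(w)\|$.

The KL property at $q$ is the case $M=H_S$. Note that (4) involves the full gradient of $f$, not only its component tangent to $M$.

**Definition 3.2** Let $A\subset H_S$ be compact and let $\psi:H_S\to\mathbb R$ be Lipschitz. A level $c\in\mathbb R$ of $\psi$ is *$\chi$-regular on $A$* if $f$ satisfies the $\chi$-inequality along the slice $\{\psi=c\}$ at every point of $A\cap\{\psi=c\}$. We define *$\theta$-regular* levels in the same way.

In particular, a level whose slice misses $A$ is regular.

**Lemma 3.1** *Let $q\in M$ and $\nabla f(q)=0$. Suppose that, for some $\kappa>0$ and some integer $N\ge1$,*

$$\|\nabla f(w)\|\ge\kappa\|w-q\|^N\quad\text{for all }w\in M\text{ near }q.\tag{5}$$

*If $N=1$, the $\frac12$-inequality holds along $M$ at $q$. If $f$ is $C^{N+1}$ near $q$, the $\theta$-inequality holds along $M$ at $q$ for some $\theta\in[1/2,1)$.*

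*Proof* The first claim follows from $|f(w)-f(q)|\le C\|w-q\|^2$.

For the second, let $T$ be the Taylor polynomial of degree $N$ of $f-f(q)$ at $q$. For $w\in M$ near $q$, Taylor's formula and (5) give

$$\|\nabla T(w)\|\le C\|\nabla f(w)\|,\qquad |f(w)-f(q)-T(w)|\le C\|\nabla f(w)\|^{(N+1)/N}.$$

By Łojasiewicz's inequality for analytic functions [15], $|T|^{\theta_0}\le C\|\nabla T\|$ near $q$ for some $\theta_0\in(0,1)$. Take $\theta=\max\{\theta_0,N/(N+1)\}$. □

## 4 Convergence of the proximal method

We begin by reducing the iteration to finitely many coordinates. This argument is known, see [3, 4, 16], and we include it because our hypotheses differ.

**Lemma 4.1** *Let Assumption 1 hold and let $\{u^k\}$ be admissible. There are a finite set $S$ and an index $k_0$ such that, with $f:=F|_{H_S}$,*

$$\operatorname{supp}u^k=S,\qquad u^{k+1}=u^k-\frac1{s^k}\nabla f(u^k)\qquad(k\ge k_0).\tag{6}$$

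*The set $\Omega\subset H_S$ of strong cluster points is nonempty and compact, and $\operatorname{dist}(u^k,\Omega)\to0$. On $\Omega$ we have $\nabla f=0$ and $f=F^*:=\lim_kF(u^k)$. If $u^{k_j}\to q$ and $s^{k_j}\to s^*$, then $q$ is $s^*$-stationary.*

*Proof* Put $d_k=\|u^{k+1}-u^k\|$. Since $\Theta$ is bounded from below, (3) gives $\sum_kd_k^2<\infty$.

For $k\ge1$, every nonzero coordinate of $u^k$ has modulus at least $\tau:=\sqrt{2\alpha/\bar s}$. A change of support at such a step therefore forces $d_k\ge\tau$, and this happens only finitely often. On the final support $S$, thresholding leaves the coordinates unchanged. This proves (6).

For $k\ge k_0$ we have $\Theta(u^k)=f(u^k)+\alpha|S|$, so $f(u^k)$ is nonincreasing. By coercivity of $f$, the sequence is bounded in the finite-dimensional space $H_S$. The claims about $\Omega$ follow from this and from $\|\nabla f(u^k)\|\le\bar sd_k\to0$.

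Finally, $u^{k_j}\to q$ implies $u^{k_j+1}\to q$ and $\nabla F(u^{k_j})\to\nabla F(q)$. The map $(\lambda,x)\mapsto P_\lambda(x)$ has a closed graph, so we can pass to the limit in each coordinate of (2). □

We call $S$ the *final support*, and we keep the notation $f,\Omega,F^*,d_k$.

**Remark 4.1** Lemmas 2.1 and 4.1 already give the conclusion of [17, Theorem 4.1], with a strongly convergent subsequence. They also avoid the passage to a weak limit in $\nabla F$ used there, which Lipschitz continuity alone does not justify.

The next lemma is the key step. It says that few regular slices can be crossed infinitely often.

**Lemma 4.2** *In the setting of Lemma 4.1, let $U\subset H_S$ be compact and let $\psi:H_S\to\mathbb R$ be Lipschitz. Let $X$ be the set of $c\in\mathbb R$ such that the segment $[u^k,u^{k+1}]$ meets $U\cap\{\psi=c\}$ for infinitely many $k$.*

*(i) For every desingularizing function $\chi$, the levels in $X$ that are $\chi$-regular on $\Omega\cap U$ form a Lebesgue null set.*

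*(ii) For every $\theta\in[1/2,1)$, the levels in $X$ that are $\theta$-regular on $\Omega\cap U$ form a set of Hausdorff dimension at most $2-1/\theta$.*

*Proof* We consider only $k\ge k_0$. Put $e_k=f(u^k)-F^*$. Then $e_k\downarrow0$ and

$$d_k^2\le\frac2\epsilon(e_k-e_{k+1}).\tag{7}$$

If some $e_k$ vanishes, the sequence is eventually constant and $X$ has at most one point. So assume $e_k>0$ for all $k$.

Let $L_0$ be a Lipschitz constant of $\nabla f$ on a ball of $H_S$ containing these iterates, and put $B=\bar s+L_0$. By (6),

$$\|\nabla f(w)\|\le Bd_k,\qquad |f(w)-f(u^k)|\le Bd_k^2\qquad\text{for }w\in[u^k,u^{k+1}].\tag{8}$$

*Step 1 (uniform constants).* For $m\in\mathbb N$, let $G_m$ be the set of levels $c$ such that

$$m\,\chi'(f(w)-F^*)\,\|\nabla f(w)\|\ge1\tag{9}$$

for all $w\in U$ with $\psi(w)=c$, $\operatorname{dist}(w,\Omega)\le1/m$ and $f(w)>F^*$.

Every $\chi$-regular level $c$ belongs to some $G_m$. Indeed, finitely many neighborhoods from Definition 3.1 cover the compact set $\Omega\cap U\cap\{\psi=c\}$. The part of $U\cap\{\psi=c\}$ outside them is compact and disjoint from $\Omega$, so it is empty or has positive distance from $\Omega$. It therefore suffices to estimate $G_m\cap X$ for a fixed $m$.

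*Step 2 (steps that cross a regular slice).* Let $\mathcal K$ be the set of $k$ for which $[u^k,u^{k+1}]$ contains a point $w\in U$ with $\psi(w)\in G_m$ and $\operatorname{dist}(w,\Omega)\le1/m$. Fix $k\in\mathcal K$ and such a point $w$.

If $e_k<2Bd_k^2$, then $1/d_k\le\sqrt{2B/e_k}$. Otherwise (8) gives $f(w)-F^*\ge e_k/2$. Since $\chi'$ is nonincreasing, (8) and (9) then yield $1\le mB\chi'(e_k/2)\,d_k$. In both cases $d_k>0$ and

$$\frac1{d_k}\le\omega(e_k),\qquad\text{where }\ \omega(t):=\sqrt{2B/t}+mB\chi'(t/2).$$

The function $\omega$ is nonincreasing. Hence, by (7), for $0<p\le1$,

$$\sum_{k\in\mathcal K}d_k^p\le\frac2\epsilon\sum_{k\in\mathcal K}(e_k-e_{k+1})\,\omega(e_k)^{2-p}\le\frac2\epsilon\int_0^{e_{k_0}}\omega(t)^{2-p}\,dt.\tag{10}$$

For $p=1$ the integral is finite for every $\chi$. If $\chi(t)=t^{1-\theta}$ with $\theta\ge1/2$, then $\omega(t)\le Ct^{-\theta}$ on $(0,e_{k_0}]$. In that case the integral is finite for all $p\in(2-1/\theta,1]$.

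*Step 3 (covering).* We have $\operatorname{dist}(u^k,\Omega)+d_k\to0$. Thus each $c\in G_m\cap X$ lies in infinitely many of the intervals $\psi([u^k,u^{k+1}])$ with $k\in\mathcal K$. These intervals have length at most $\operatorname{Lip}(\psi)\,d_k$. Every tail of this family covers $G_m\cap X$, so $\mathcal H^p(G_m\cap X)=0$ whenever (10) is finite. Taking the union over $m$ proves (i) and (ii). □

**Theorem 4.1 (Convergence)** *Let Assumption 1 hold, let $\{u^k\}$ be admissible, and let $\bar u\in\Omega$. Let $U$ be a closed ball in $H_S$ with center $\bar u$ and positive radius. Let $\Psi$ be a family of Lipschitz functions on $H_S$ such that, for every $q\in U\setminus\{\bar u\}$, some $\psi\in\Psi$ satisfies $\psi(q)\ne\psi(\bar u)$.*

*Suppose that, for every $\psi\in\Psi$ and every nonempty bounded open interval $J$ with endpoint $\psi(\bar u)$, one of the following holds.*

*(A) For some desingularizing function $\chi$, the levels in $J$ that are $\chi$-regular on $\Omega\cap U$ form a set of positive Lebesgue outer measure.*

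*(B) For some $\theta\in[1/2,1)$, the levels in $J$ that are $\theta$-regular on $\Omega\cap U$ form a set of Hausdorff dimension greater than $2-1/\theta$.*

*Then $\|u^k-\bar u\|\to0$, and $\bar u$ is $s^*$-stationary for every cluster value $s^*$ of $\{s^k\}$.*

*Proof* Suppose that $u^k$ does not converge to $\bar u$. Then there is $\rho>0$, smaller than the radius of $U$, such that $\|u^k-\bar u\|>\rho$ for infinitely many $k$.

Choose indices $k_j\ge k_0$ tending to infinity with $u^{k_j}\to\bar u$ and $\|u^{k_j}-\bar u\|<\rho$. Follow the polygonal path through $u^{k_j},u^{k_j+1},\dots$ until it first reaches the sphere of radius $\rho$ about $\bar u$, at a point $q_j$. This arc lies in $U$. After passing to a subsequence, $q_j\to q\in U\setminus\{\bar u\}$.

Choose $\psi\in\Psi$ with $\psi(q)\ne\psi(\bar u)$, and let $J$ be the open interval between these two values. For $c\in J$ and all large $j$, the function $\psi-c$ has opposite signs at the ends of the $j$th arc. Hence that arc meets $U\cap\{\psi=c\}$.

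Therefore $J\subset X$, and Lemma 4.2 contradicts both (A) and (B). Stationarity follows from Lemma 4.1. □

**Remark 4.2** One may take for $\Psi$ the single function $\|\cdot-\bar u\|$, whose slices are spheres. One may also take any $|S|$ linearly independent linear functionals, whose slices are hyperplanes. No inequality is required at $\bar u$ or on any open set. For $\theta=1/2$, any set of levels of positive dimension suffices in (B).

The hypothesis is also necessary for convergence, for a simple reason: if $\Omega=\{\bar u\}$, then all levels in $J$ are regular.

## 5 Realization of the convergence condition

Since $\Omega$ consists of critical points of $f$, the hypothesis of Theorem 4.1 can be checked from properties of $f$ at its critical points. We give several such conditions.

Let $\mathcal O$ be the ring of real formal power series in $z\in H_S$, with maximal ideal $\mathfrak m$. Suppose that $f$ is $C^\infty$ near $q$ and that $\ell$ is a linear functional on $H_S$. We write $\mathcal I(q,\ell)$ for the ideal generated by $\ell$ and the Taylor series of $\partial_if(q+\cdot)$, $i\in S$.

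**Corollary 5.1** *Let Assumption 1 hold and let $\{u^k\}$ be admissible. Then $\{u^k\}$ converges strongly if one of the following holds at one point $\bar u\in\Omega$.*

*a) $f$ has the KL property at $\bar u$, or $\bar u$ is an isolated critical point of $f$.*

*b) $f$ is $C^2$ near $\bar u$ and $\dim\ker\nabla^2f(\bar u)\le1$.*

*c) $f$ is $C^\infty$ near $\bar u$ and $\mathcal O/\mathcal I(\bar u,\ell_0)$ is finite-dimensional for some linear functional $\ell_0$.*

*d) $|S|=2$, $f$ is $C^\infty$ near $\bar u$, and the Taylor series of $f$ at $\bar u$ is not constant.*

*Proof* a) Take $U$ small and $\Psi=\{\|\cdot-\bar u\|\}$. In the first case every level is $\chi$-regular for one $\chi$, because $f$ is constant on $\Omega$. In the second case $\Omega\cap U=\{\bar u\}$.

b) Choose $\ell_0$ such that $z\mapsto(\nabla^2f(\bar u)z,\ell_0(z))$ is injective. Injectivity persists for $(q,\ell)$ near $(\bar u,\ell_0)$. Take $U$ small, and let $\Psi$ consist of $|S|$ linearly independent functionals close to $\ell_0$. For $q\in\Omega\cap U$ and $\ell\in\Psi$, inequality (5) holds with $N=1$ on $M=q+\ker\ell$. By Lemma 3.1, all levels are $\frac12$-regular.

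c) Let $D=\dim\mathcal O/\mathcal I(\bar u,\ell_0)$. The image of $\mathcal I=\mathcal I(q,\ell)$ in $\mathcal O/\mathfrak m^{D+1}$ is the range of a finite matrix that depends continuously on $(q,\ell)$. Its codimension is therefore at most $D$ near $(\bar u,\ell_0)$. Choose $U$ and $\Psi$ within this neighborhood as in b), and fix $q\in\Omega\cap U$ and $\ell\in\Psi$.

The $D+1$ inclusions in the chain

$$\mathcal O\supset\mathcal I+\mathfrak m\supset\dots\supset\mathcal I+\mathfrak m^{D+1}$$

cannot all be strict. Hence $\mathfrak m^N\subset\mathcal I+\mathfrak m^{N+1}$ for some $N\le D$, and $N\ge1$ because $\mathcal I\subset\mathfrak m$. Every monomial of degree $N$ thus has the form

$$Q_0(z)\ell(z)+\sum_{i\in S}Q_i(z)\,\partial_if(q+z)+O(\|z\|^{N+1})$$

with polynomials $Q_0,Q_i$. This gives (5) on $q+\ker\ell$.

By Lemma 3.1 and compactness, each level of $\ell$ is $\theta$-regular on $\Omega\cap U$ for some rational $\theta<1$. By countable subadditivity, in any interval $J$ one of these exponents serves a set of positive outer measure. So (A) holds.

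d) Some $\partial_if$ has a nonzero Taylor series at $\bar u$. Choose $\ell_0\ne0$ such that the lowest-order homogeneous part of this series does not vanish on the line $\ker\ell_0$. Then $\mathcal O/\mathcal I(\bar u,\ell_0)$ is a quotient of $\mathbb R[[t]]/(t^N)$ for some $N$, and c) applies. □

Part a) recovers the known criteria. In particular, it covers every $F$ that is analytic on each $H_S$. Part b) is the criterion of [6, 12], here with variable step sizes. Parts c) and d) allow nonisolated critical points together with Hessians of higher corank.

**Example 5.1** In coordinates centered at $\bar u$, let $f(x,y)=y^4+w(x,y)$, where $w$ is any smooth function whose Taylor series at the origin is zero. Then d) applies.

For $w=e^{-1/x^2}\sin(1/x)$, the function $f$ has critical points $(x_j,0)\to(0,0)$ with $f(x_j,0)>0$. So the KL property fails at the origin, the origin is not an isolated critical point, and the Hessian there is zero. The hypothesis of Theorem 4.1 is therefore strictly weaker than a) and b).

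## 6 Application to linear perturbations and inverse problems

For $a\in H$ put $F_a=F-\langle a,\cdot\rangle$. We estimate the size of the set of $a$ for which the method can fail to converge. We use two results from Federer's book [10].

(F1) Let $\Gamma:\mathbb R^n\to\mathbb R^{n+1}$ be locally Lipschitz if $r=1$, and of class $C^r$ if $r\ge2$. Let $D$ be the set of points at which $\Gamma$ does not have an injective derivative. Then $\mathcal H^{n-1+1/r}(\Gamma(D))=0$. For $r=1$ this follows from Rademacher's theorem and the area formula [10, 3.1.6 and 3.2.3]. For $r\ge2$ it is [10, 3.4.3].

(F2) Let $t>0$ and $Z\subset\mathbb R^n\times\mathbb R$ with $\mathcal H^{t+1}(Z)=0$. Then $\{c:(v,c)\in Z\}$ is Lebesgue null for $\mathcal H^t$-almost every $v\in\mathbb R^n$. This is a case of Eilenberg's inequality [10, 2.10.25].

**Theorem 6.1** *Let $r\ge1$ be an integer and let $F$ satisfy Assumption 1b). If $r\ge2$, assume also that $F$ is $C^{r+1}$ on each $H_S$. For every finite $S$ there is a set $E_S\subset H_S$ such that*

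$$E_S=\emptyset\ \text{ if }|S|\le1,\qquad \mathcal H^{|S|-2+1/r}(E_S)=0\ \text{ if }|S|\ge2,$$

*with the following property. If $F_a$ satisfies Assumption 1a) and $\Pi_Sa\notin E_S$, then, for every $\alpha>0$, every admissible sequence for $F_a$ with final support $S$ converges strongly to a stationary point.*

*Proof* We apply Theorem 4.1 to $F_a$, taking for $\Psi$ the coordinates $w\mapsto w_i$, $i\in S$. If $S$ is empty there is nothing to prove. If $|S|=1$, each slice is a single point, so all levels are regular.

Let $n=|S|\ge2$ and $f=F|_{H_S}$. Define $\Gamma_i(w)=(\nabla f(w),w_i)$, and let $D_i$ be the set associated with $\Gamma_i$ in (F1). Let $E_S$ consist of those $v\in H_S$ for which, for some $i\in S$, the set

$$\{c:(v,c)\in\Gamma_i(D_i)\}$$

is not Lebesgue null. By (F1) and (F2), $\mathcal H^{n-2+1/r}(E_S)=0$.

Suppose that $v=\Pi_Sa\notin E_S$. For each $i$, almost every $c$ satisfies $(v,c)\notin\Gamma_i(D_i)$. Fix such a $c$, and let $q$ be a critical point of $F_a|_{H_S}$ with $q_i=c$. Then $\Gamma_i(q)=(v,c)$, so $\Gamma_i$ has an injective derivative at $q$. For $w$ near $q$ with $w_i=c$, it follows that

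$$\|\nabla f(w)-v\|=\|\Gamma_i(w)-\Gamma_i(q)\|\ge\kappa\|w-q\|$$

for some $\kappa>0$. By Lemma 3.1, the level $c$ is $\frac12$-regular. Hence (A) holds. □

If $F$ is $C^\infty$ on each $H_S$, we may intersect the sets $E_S$ over $r$. The exceptional set then has Hausdorff dimension at most $|S|-2$ when $|S|\ge2$.

**Corollary 6.1** *Let $K$ map $H$ into a Hilbert space and have a locally Lipschitz Fréchet derivative. If $r\ge2$, let $K$ be of class $C^{r+1}$. Fix arbitrary data $y^\delta$ and $\eta>0$. For an a priori guess $u^\circ\in H$ put*

$$F(u)=\frac12\|K(u)-y^\delta\|^2+\frac\eta2\|u-u^\circ\|^2.$$

*There are sets $E_S$ of the sizes given in Theorem 6.1 such that every admissible sequence converges strongly whenever $\Pi_Su^\circ\notin E_S$ for all finite $S$.*

*Proof* Up to a constant, $F$ is the perturbation by $a=\eta u^\circ$ of the functional with $u^\circ=0$. Assumption 1 holds for every $u^\circ$. Apply Theorem 6.1 and rescale the sets $E_S$ by $1/\eta$. □

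No injectivity, analyticity or tangential cone condition is imposed on $K$.

## 7 Examples of nonconvergence

We now show that Theorems 4.1 and 6.1 are sharp. Let $\Lambda=\mathbb N$ and fix $\alpha>0$. Both examples use barriers that can be passed only at alternating ends. They are a variant of the spiral grooves in [1, 19].

Fix $\beta\in C^\infty(\mathbb R)$ that is positive on $(0,1)$, vanishes elsewhere, and has integral one. There is $t_0\in(0,1)$ with $\beta'(t_0)\le-1$. Note that $\beta'(t)=0$ whenever $\beta(t)=0$.

By a *profile* we mean a smooth function $b$ such that $b=0$ on $(-\infty,-2]$, $b'>0$ on $(-2,\infty)$ and $b(-1)\ge1$. We fix the profile $b_0$ given by $b_0(x)=e^{1-1/(x+2)}$ for $x>-2$. Consider functions of the form

$$f(x,y)=g(y)+\sum_IA_I\,\beta\Big(\frac{y-y_I}{h_I}\Big)\,b_I(\sigma_Ix).\tag{11}$$

Here the $I=(y_I,y_I+h_I)$ are disjoint intervals in $(0,1)$, $A_I>0$, $\sigma_I=\pm1$, the $b_I$ are profiles, and the series converges locally in $C^1$.

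**Lemma 7.1** *Let $f:\mathbb R^2\to\mathbb R$ be bounded from below, have an $L$-Lipschitz gradient, and be given by (11) near $[-2,2]\times[0,1]$. Let $c\in[0,1)$ lie in no interval $I$, and suppose that $g'(c)=0$ and $g'>0$ on $(c,1]$. Suppose also that, for each sign $\sigma$, there are intervals $I\subset(c,1)$ arbitrarily close to $c$ with $\sigma_I=\sigma$ and $g'\le A_I/h_I$ on $I$.*

*Then every gradient descent sequence $(x^k,y^k)$ with step sizes $1/s^k$, $s^k\in[L+\epsilon,\bar s]$, that starts in $Q=[-2,2]\times(c,1]$ remains in $Q$. Moreover, $y^k\to c$, and each of the inequalities $x^k<-1$ and $x^k>1$ holds infinitely often.*

*Proof* Since $s^k>L$, the maps $x\mapsto x-\partial_xf(x,y)/s^k$ and $y\mapsto y-\partial_yf(x,y)/s^k$ are strictly increasing. On the sides of $Q$, formula (11) gives

$$\partial_xf(2,y)\ge0,\qquad\partial_xf(-2,y)\le0,\qquad\partial_yf(x,c)=0,\qquad\partial_yf(x,1)>0.$$

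Hence the sequence remains in $Q$.

There is no critical point in $Q$. Indeed, if a term of the series is positive at $(x,y)$, then $\partial_xf(x,y)\ne0$. Otherwise $\partial_yf(x,y)=g'(y)>0$. Sufficient decrease gives $\nabla f(x^k,y^k)\to0$, and so $y^k\to c$.

Fix a sign $\sigma$ and an index $k_1$. Choose an interval $I$ as in the hypothesis that lies below $y^{k_1}$, and put $\hat y=y_I+t_0h_I$. For $x\in[-2,2]$ with $\sigma x\ge-1$ we have

$$\partial_yf(x,\hat y)\le g'(\hat y)-A_I/h_I\le0.$$

There is $k\ge k_1$ with $y^k\ge\hat y>y^{k+1}$. By monotonicity, this requires $\partial_yf(x^k,\hat y)>0$. Thus $\sigma x^k<-1$. □

**Theorem 7.1** *In each of the following statements, $F$ is coercive and bounded from below, $\nabla F$ is globally $L$-Lipschitz, and the parameters $s^k\in[L+\epsilon,\bar s]$ are arbitrary.*

*(i) For every $\theta\in(1/2,1)$ there are $F$ and $u^0$ for which the sequence (2) does not converge, even weakly, although the hypothesis of Theorem 4.1 holds with "at least $2-1/\theta$" in place of "greater than $2-1/\theta$" in (B).*

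*(ii) Let $r\in\{1,2,\dots,\infty\}$, $n\ge2$ and $S=\{1,\dots,n\}$. There is $F\in C^{r+1}(H)$ such that the set of $a\in H_S$ for which (2), applied to $F_a$, has a nonconvergent sequence with final support $S$ has Hausdorff dimension $n-2+1/r$.*

*Proof* In both parts we construct a function $f$ of the form (11). Using a smooth cutoff, we leave it unchanged near $[-2,2]\times[-1,1]$ and make it equal to $x^2+y^2$ outside a ball. We then put

$$F(u)=f(u_1-R,u_2-R)+\frac12\sum_{i\ge3}u_i^2,\qquad R=3+\sqrt{2\alpha}.$$

Since $s^k>L\ge2$, all thresholds are smaller than $\sqrt{2\alpha}$. In the setting of Lemma 7.1, the first two coordinates are therefore never thresholded, and they perform gradient descent.

*(i)* Put $m=1/(1-\theta)>2$ and $p=2-1/\theta=(m-2)/(m-1)$. Let $\mathcal C\subset[0,1]$ be the self-similar Cantor set with two pieces of ratio $2^{-1/p}$, containing $0$ and $1$. It has dimension $p$. Let $\mu$ be the sum of its natural measure and the reflection of that measure about $0$. For $0<t\le1$,

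$$\mu([x-t,x+t])\le Ct^p\ \ (x\in\mathbb R),\qquad \mu([x-t,x+t])\ge t^p/C\ \ (x\in\operatorname{supp}\mu).$$

Take $g(y)=|y|^m$, and for $j\ge1$ set

$$h_j=2^{-j},\quad I_j=(h_j,2h_j),\quad\sigma_j=(-1)^j,\quad A_j=m2^{m-1}h_j^m,\quad\lambda_j=h_j^{m-1}.$$

Fix a smooth $\zeta\ge0$ supported in $[-1,1]$ with $\zeta\ge1$ on $[-\frac12,\frac12]$, and define the profiles

$$b_j(x)=b_0(x)+\int_{-\infty}^x\int\frac1{\lambda_j}\,\zeta\Big(\frac{t-z}{\lambda_j}\Big)\,d\mu(z)\,dt.$$

With constants independent of $j$,

$$|b_j|\le C,\qquad |b_j'|\le C\lambda_j^{p-1},\qquad |b_j''|\le C\lambda_j^{p-2},\qquad b_j'\ge\lambda_j^{p-1}/C\ \text{ on }\operatorname{supp}\mu.$$

We have $h_j^m\lambda_j^{p-1}=h_j^{m-1}$ and $h_j^m\lambda_j^{p-2}=1$. So the $j$th term of (11) has $C^1$ norm $O(h_j^{m-1})$, and its second derivatives are bounded uniformly in $j$. The terms live on disjoint strips, and hence $\nabla f$ is locally Lipschitz.

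Since $g'\le A_j/h_j$ on $I_j$, Lemma 7.1 applies with $c=0$. Start from $u^0=(R,R+1,0,\dots)$. The sequence does not converge, and its final support is $\{1,2\}$. Because its steps tend to zero, $\bar u=(R,R,0,\dots)$ is a cluster point.

Let $\Psi$ consist of the two coordinates, and let $U$ be the closed unit ball about $\bar u$. Every level $u_2\ne R$ is regular, since its slice misses $\Omega$. We claim that the level $u_1=R+x$ is $\theta$-regular for each $x\in\operatorname{supp}\mu$.

Note that $f(x,0)=0$. For $-1\le y\le0$ we have $\|\nabla f\|=mf^\theta$. For $y\in[h_j,2h_j]$, put $t=(y-h_j)/h_j$. Since $\beta'$ vanishes at the zeros of $\beta$, there is $\beta_*>0$, independent of $j$, such that $\beta(t)<\beta_*$ implies $2^{m-1}|\beta'(t)|\sup|b_j|\le\frac12$.

- If $\beta(t)<\beta_*$, then $\partial_yf\ge\frac m2h_j^{m-1}$.
- If $\beta(t)\ge\beta_*$, then $|\partial_xf|\ge A_j\beta_*\lambda_j^{p-1}/C\ge h_j^{m-1}/C'$.

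Since $f\le Ch_j^m$ and $m\theta=m-1$, the claim follows. Every open interval with endpoint $0$ contains a similar copy of $\mathcal C$ lying in $\operatorname{supp}\mu$. This proves (i).

*(ii)* First let $r<\infty$. The function $g$ will be of the Cantor type used to show that Sard's theorem is sharp, cf. [10, 3.4.4].

Start from $[0,1]$. In generation $j\ge1$, remove an open gap of length $h_j=2^{-j}j^{-2}$ from the middle of each of the $2^{j-1}$ remaining intervals. This is possible because $\sum_j2^{j-1}h_j<1$. Let $\mathcal C$ be the resulting Cantor set. The gaps are dense in $[0,1]$, and they will be the intervals $I$ in (11). Put

$$\delta_j=\frac{h_j^r}{j^2},\qquad\Delta_j=\sum_{i\ge j}2^{i-j}\delta_i\le h_j^r\sum_{i\ge j}\frac1{i^2}\le\frac{2h_j^r}j.$$

For a gap $I$ of generation $j$, set $\delta_I=\delta_j$, $A_I=h_j\Delta_j$, $\sigma_I=(-1)^j$ and $b_I=b_0$. Define $g$ by $g(0)=g'(0)=0$ and

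$$g''(y)=\sum_I\frac{\delta_I}{h_I}\,\beta\Big(\frac{y-y_I}{h_I}\Big).$$

The terms of generation $j$ in this series have $C^{r-1}$ norm $O(j^{-2})$. Those in (11) have $C^{r+1}$ norm $O(1/j)$. As the gaps are disjoint, both series converge in these norms, and $f\in C^{r+1}$.

The function $g'$ is strictly increasing on $[0,1]$. It increases by $\delta_j$ across a gap of generation $j$, and by $\Delta_j$ across the interval from which that gap was removed.

Code each $c\in\mathcal C$ by a binary sequence, whose $j$th digit is $0$ if $c$ lies in the lower of the two pieces at generation $j$. Let $\mathcal C'$ be the set of $c$ having the digit $0$ at infinitely many even and infinitely many odd positions.

If the $j$th digit of $c$ is $0$, a gap $I$ of generation $j$ lies in $(c,c+2^{1-j})$, and on it

$$g'-g'(c)\le\Delta_j=A_I/h_I.$$

Thus Lemma 7.1 applies to $f(x,y)-g'(c)y$ for every $c\in\mathcal C'$.

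Let $\nu$ be the image of the fair coin-tossing measure under the map that sends the code of $c$ to $g'(c)$. It gives full measure to $g'(\mathcal C')$. If the codes of two points differ within the first $j$ digits, their images under $g'$ differ by at least $\delta_j$. Hence a set of diameter less than $\delta_j$ has $\nu$-measure at most $2^{-j}$. Since $\log\delta_j\sim-rj\log2$, the mass distribution principle [9, Chapter 4] shows that $g'(\mathcal C')$ has Hausdorff dimension at least $1/r$.

Now let

$$a=(0,g'(c),v_3,\dots,v_n,0,\dots),\qquad u^0=(R,R+1,v_3,\dots,v_n,0,\dots),$$

with $c\in\mathcal C'$ and $v_i>\sqrt{2\alpha}$. Under (2) applied to $F_a$, the coordinates with $i\ge3$ stay fixed and the first coordinate does not converge. By the product inequality [9, Chapter 7], these vectors $a$ form a set of dimension at least $n-2+1/r$. Theorem 6.1 gives the reverse inequality.

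For $r=\infty$, take $\delta_j=h_j^j/j^2$. The same estimates show that $f\in C^\infty$, and the same vectors $a$ form a set of dimension at least $n-2$. Theorem 6.1, applied with every finite $r$, again gives the reverse inequality. □

## 8 Conclusion and future work

Under Assumption 1 and condition (3), the proximal method for (1) converges strongly as soon as a Łojasiewicz inequality holds on sufficiently many slices near one cluster point. For the exponent $\theta$, the critical Hausdorff dimension of the family of slices is $2-1/\theta$. For $C^{r+1}$ functionals and a final support of size $n\ge2$, the largest possible dimension of the set of exceptional linear perturbations is $n-2+1/r$. The examples also show that the hypotheses of [17] alone do not imply convergence of the whole sequence.

Unlike the KL theory, Theorem 4.1 does not provide finite length or a rate of convergence. It remains to be seen which quantitative assumptions on the slices would give these. A second question concerns general nonsmooth penalties. Our proof interpolates between consecutive iterates inside a subspace on which the cost is smooth, and this is not available for an arbitrary proximal term.
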